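# Q-learning with Nearest Neighbors: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the finite-sample guarantee of Shah and Xie for Nearest Neighbor Q-Learning (NNQL), which learns the optimal Q-function of a continuous-state discounted MDP from a single trajectory. We give a proof whose core is one inequality for a sum of exponentials. It needs no auxiliary noise process, Moreau envelope or discretized fixed point.

The published theorem also needs a correction. NNQL averages over a random number of visits in each iteration, and we show by example that the resulting bias makes the theorem false as printed. We prove it for the printed algorithm with an explicit extra bias term. That term vanishes if each iteration keeps only the first visit to each ball-action pair. With this one-line repair, the theorem holds under its original assumptions, and the sample size improves from $\widetilde O\big(L/(\varepsilon^3(1-\gamma)^7)\big)$ to $\widetilde O\big(L/(\varepsilon^2(1-\gamma)^5)\big)$, where $L$ is the covering time.

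## 1 Introduction

Q-learning estimates the optimal action-value function $Q^*$ of a Markov Decision Process (MDP) from observed transitions. When the state space is continuous, a natural approach is to store estimates on a finite net and interpolate between them. Shah and Xie [1] analyzed such a method, NNQL. Their main theorem bounds the trajectory length needed for accuracy $\varepsilon$ in the supremum norm, assuming only Lipschitz regularity and a finite expected covering time.

The main difficulty is that the Bellman operator contracts in the supremum norm, whereas the noise averages out coordinate by coordinate. The usual proofs either subtract an auxiliary noise process and analyze two recursions, or smooth the squared norm and estimate its drift. We show that a single potential handles the contraction and the noise in the same step.

**Summary of results.** We multiply the error at iteration $k$ by $k+\gamma/(1-\gamma)$ and sum the exponentials of its signed coordinates. Hoeffding's lemma and concavity show that this sum is a supermartingale up to a deterministic factor. One maximal inequality then controls all coordinates and all late iterations. This argument yields three results.

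- **A bound for the printed algorithm.** NNQL reaches error $\varepsilon+b/(1-\gamma)$, where $b$ is the bias of its averaging step (Theorem 1).
- **The full guarantee when $b=0$.** The proof in [1] implicitly takes $b=0$. Whenever this holds, we recover the main theorem of [1] with fewer samples. It always holds for the first-visit rule (Corollary 1).
- **The correction is necessary.** For the printed every-visit rule, the main theorem of [1] fails on an MDP with one action and independent states (Theorem 2). We therefore do not claim the statement exactly as printed.

Table 1 compares the proof techniques, and Appendix A discusses earlier work.

**Table 1.** Approaches to the stochastic approximation step.

| Work | Construction | Estimates needed |
|---|---|---|
| Shah and Xie [1] | Noise process and residual | Weighted martingale bound, union bound over time, residual recursion |
| Wainwright [2] | Noise process and two scalar sequences | Sandwich relation, solution of the recursions, noise bound |
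| Chen, Maguluri and Zubeldia [3] | Generalized Moreau envelope | Envelope properties, exponential drift, maximal inequality |
| Chandak [4] | Noise process and auxiliary iterates | Drift recursion, weighted martingale bound, union bound over time |
| This paper | Sum of exponentials | Inequality (7), maximal inequality |

## 2 Setup

**Notation.** We write $\|\cdot\|$ for the supremum norm of a vector or function. Logarithms are natural.

**Markov Decision Process.** Consider an MDP $(\mathcal X,\mathcal A,p,r,\gamma)$ with $\gamma\in(0,1)$ and a metric $\rho$ on $\mathcal X$. A policy $\pi$ generates states $Y_t$, actions $a_t$ and rewards $R_t$ for $t\ge0$. Let $\mathcal H_t$ be the history up to and including $Y_t$. Given $\mathcal H_t$ and $a_t$, the reward has mean $r(Y_t,a_t)$ and the next state has Lebesgue density $p(\cdot\mid Y_t,a_t)$. We use the regularity conditions of [1].

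**Assumption 1.** The set $\mathcal X\subset\mathbb R^d$ is compact, $\mathcal A$ is finite, and $0\le R_t\le R_{\max}$. For all $x,x',y,a$,
$$
|r(x,a)-r(x',a)|\le M_r\,\rho(x,x'),\qquad |p(y\mid x,a)-p(y\mid x',a)|\le W_p(y)\,\rho(x,x'),
$$
where $M_r>0$ and $\int W_p(y)\,dy\le M_p$.

Put
$$
\beta=\frac1{1-\gamma},\qquad V=\beta R_{\max},\qquad C=M_r+\gamma VM_p .
$$
The Bellman operator is
$$
(FQ)(x,a)=r(x,a)+\gamma\int p(y\mid x,a)\max_{a'}Q(y,a')\,dy .
$$
We use the textbook facts that $\|FQ-FQ'\|\le\gamma\|Q-Q'\|$, that $FQ^*=Q^*$, and that $0\le Q^*\le V$. Subtracting the Bellman equations at $x$ and $x'$ gives
$$
|Q^*(x,a)-Q^*(x',a)|\le M_r\rho(x,x')+\gamma V\!\int W_p(y)\rho(x,x')\,dy\le C\rho(x,x'). \tag{1}
$$

## 3 Reinforcement Learning Using Nearest Neighbors

### 3.1 Discretization and Regression

Fix $h>0$ and an $h$-net $c_1,\dots,c_{N_h}$ of $\mathcal X$, where $N_h$ is the covering number. Let $\mathcal B_i=\{x:\rho(x,c_i)\le h\}$. There are $D=N_h|\mathcal A|$ pairs $z=(c_i,a)$. Time $t$ is a *visit* to $z$ if $Y_t\in\mathcal B_i$ and $a_t=a$.

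A vector $q\in\mathbb R^D$ is extended to $\mathcal X\times\mathcal A$ by
$$
(\Gamma q)(x,a)=\sum_i K(x,c_i)\,q(c_i,a).
$$
The weights $K(x,c_i)$ are nonnegative, sum to one, and vanish when $\rho(x,c_i)\ge h$.

### 3.2 Covering Time

Let $\tau_t$ be the least $s\ge0$ such that every pair is visited during $\{t,\dots,t+s\}$.

**Assumption 2.** There is a positive integer $L_h$ such that $\mathbb E[\tau_t\mid\mathcal H_t]\le L_h$ for all $t\ge1$.

For Markov policies, stationary or not, this is Assumption 2 of [1]. In this form it also applies to history-dependent policies.

### 3.3 The Algorithm

NNQL starts from $q^0=0$ at time $T_0=0$. Iteration $k$ consists of the times $T_k\le t<T_{k+1}$, and ends as soon as every pair has been visited during it. Write $Q^k=\Gamma q^k$. Each time $t$ in iteration $k$ supplies a target
$$
U_t=R_t+\gamma\max_{a'}Q^k(Y_{t+1},a').
$$
At the end of the iteration, the algorithm sets
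$$
g^k(z)=\sum_t w_t(z)\,U_t,\qquad q^{k+1}=(1-\alpha_k)q^k+\alpha_kg^k,\qquad \alpha_k=\frac{\beta}{\beta+k}. \tag{2}
$$
The sum runs over the visits to $z$ in iteration $k$. We consider two choices of weights.

- **Every-visit rule:** the weights are equal and sum to one. This is Policy 1 of [1].
- **First-visit rule:** the first visit has weight one and the others have weight zero. This is Policy 1 of [1] with the update for repeated visits deleted.

After $T$ steps the output is $\widehat Q_T=Q^k$, where $k$ is the number of completed iterations.

### 3.4 Averaging Bias

Let $\mathcal F_k=\mathcal H_{T_k}$. For $t$ in iteration $k$, the noise $\xi_t=U_t-(FQ^k)(Y_t,a_t)$ satisfies $\mathbb E[\xi_t\mid\mathcal H_t,a_t]=0$. The *averaging bias* $b$ is the least constant such that, almost surely,
$$
\Big|\,\mathbb E\Big[\sum_t w_t(z)\,\xi_t\;\Big|\;\mathcal F_k\Big]\Big|\le b\qquad\text{for all }k\text{ and }z. \tag{3}
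$$

The proof of Theorem 4 in [1] replaces each target inside the every-visit average by its mean given the current state and action. This amounts to taking $b=0$. The step is not valid in general, because the number of visits, and hence $w_t(z)$, depends on $Y_{t+1}$.

## 4 Main Results

The following theorem covers both rules. It is proved in Appendix B.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Fix $\varepsilon\in(0,V)$ and $\delta\in(0,1)$, and run NNQL with $h=\varepsilon/(4\beta C)$. With probability at least $1-\delta$,*
$$
\|\widehat Q_T-Q^*\|\le\varepsilon+\beta b\qquad\text{for all }\; T\ge C_1\frac{L_hV^2\beta^3}{\varepsilon^2}\log\frac{eV}{\varepsilon}\,\log\frac{4D}{\delta},
$$
*where $C_1=2600$. Under the first-visit rule, $b=0$.*

**Sample complexity:** If $L_h=\widetilde O(h^{-d})$, the first-visit rule needs $\widetilde O(\varepsilon^{-(d+2)})$ samples. This is the exponent in the lower bound of [1]. Zhao and Lai [5] attained it earlier with different algorithms that store past samples.

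**Cost of the repair:** The first-visit rule uses the same net, kernel, iterations and step sizes as the printed algorithm. It remains online and uses $O(D)$ memory.

### 4.1 The Original Bound and a Counterexample

The main theorem of [1] asserts the following conclusion for the every-visit rule, with no condition on $b$.

**Corollary 1.** *Let Assumptions 1 and 2 hold, let $\varepsilon\in(0,4V\beta)$ and $\delta\in(0,1)$, and take $h=\varepsilon/(4\beta C)$. Suppose that $b=0$, as is always the case under the first-visit rule. There is a universal constant $C_0$ such that $\Pr(\|\widehat Q_T-Q^*\|\le\varepsilon)\ge1-\delta$ whenever*
$$
T\ge C_0\frac{L_hV^3\beta^4}{\varepsilon^3}\log\frac2\delta\,\log\frac{N_h|\mathcal A|V^2\beta^4}{\delta\varepsilon^2}. \tag{4}
$$

We read the last logarithm as at least $\log2$. For $\varepsilon<V$, this matters only when $D=1$ and $\delta>1/2$, where (4) could otherwise ask for less than one sample. The proof is in Appendix C.

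The condition on $b$ cannot be dropped.

**Theorem 2.** *There is an MDP satisfying Assumptions 1 and 2 for which every-visit NNQL, with $\varepsilon=1/25$ and $h=\varepsilon/(4\beta C)$, satisfies*
$$
\liminf_{T\to\infty}\|\widehat Q_T-Q^*\|>\varepsilon\qquad\text{almost surely}.
$$

As $\delta\to0$, the right side of (4) tends to infinity, so the success probability in this example tends to zero. Hence Theorem 1 of [1] fails for every value of $C_0$. The example is given in Appendix D.

## 5 Conclusions

The finite-sample analysis of NNQL reduces to one supermartingale inequality, an interpolation bound and a count of completed iterations. The guarantee of Shah and Xie holds, with a better rate, when repeated visits within an iteration are ignored. It can fail when they are averaged. It would be useful to bound $b$ for the every-visit rule under additional assumptions. In particular, our example does not decide whether Corollary 1 of [1], on uniformly ergodic MDPs over $[0,1]^d$, holds for that rule.

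## Appendix A. Related Works

Shah and Xie [1] split their iterates into a noise process and a residual, in the manner of [6]. They also construct the fixed point of a discretized Bellman operator, and compare it with $Q^*$ through a further contraction. We compare the iterates with $Q^*$ directly, so neither operator appears.

The simplest earlier treatments of the stochastic approximation step that we know are those of Wainwright [2] and Chandak [4]. Both introduce an averaged noise sequence, bound it separately, and feed that bound into a second recursion. Our proof has no such decomposition. Wainwright uses the same step sizes as (2), and our rescaling rests on the telescoping property that he exploits.

The closest argument in structure is that of Chen, Maguluri and Zubeldia [3]. They apply Ville's inequality to an exponential supermartingale built from a generalized Moreau envelope. We follow the same outline, but an explicit potential and one use of concavity replace the envelope and its drift estimates.

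The results of [2, 3, 4] cover more general norms and noise than ours. The rate in our Theorem 3 is known from these works up to logarithms, and a finer analysis saves a further factor of $\beta$ for synchronous tabular Q-learning [7]. Our contribution to this step is the proof.

Sums of exponentials are standard potentials in online learning [8]. Cheng et al. [9] use a signed log-sum-exp potential for quantile temporal-difference learning, with a drift estimate that separates the nearly maximal coordinates from the rest. We have not seen inequality (7) used for contractive stochastic approximation.

The Lipschitz and interpolation estimates (1) and (8) follow [1] and are reproved here. Counting coverings in blocks is a standard device; see [10]. The contrast between biased every-visit and unbiased first-visit estimates is due to Singh and Sutton [11] for Monte Carlo evaluation, and related effects occur in bandits [12]. We know of no earlier observation that it affects [1].

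## Appendix B. Proof of the Main Result: Theorem 1

We first prove a stochastic approximation bound, then check its hypothesis for NNQL, and finally convert iterations into time steps. We use two classical inequalities.

- **Hoeffding's lemma [13].** If $X$ lies in a fixed interval of length $v$, then $\mathbb E[e^{sX}\mid\mathcal F]\le\exp\big(s\,\mathbb E[X\mid\mathcal F]+s^2v^2/8\big)$ for all real $s$.
- **Ville's inequality [14].** If $(M_n)_{n\ge m}$ is a nonnegative supermartingale, then $\sup_nM_n\le\mathbb E[M_m]/\delta$ with probability at least $1-\delta$.

### B.1 Stochastic Approximation

In this subsection, $V$, $D$ and the filtration $(\mathcal F_k)$ are arbitrary.

**Theorem 3.** *Let $I$ be an interval of length $V$, and fix $q^0,q^*\in I^D$. Let $q^{k+1}=(1-\alpha_k)q^k+\alpha_kg^k$, where $\alpha_k=\beta/(\beta+k)$ and $g^k\in I^D$ is $\mathcal F_{k+1}$-measurable. Suppose that, for some $\eta\ge0$ and all $k$,*
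$$
\big\|\mathbb E[g^k\mid\mathcal F_k]-q^*\big\|\le\gamma\|q^k-q^*\|+\eta. \tag{5}
$$
*For $\varepsilon\in(0,V]$ and $\delta\in(0,1)$, put $\kappa=V/\varepsilon$ and $\ell=\log(2D/\delta)$. With probability at least $1-\delta$,*
$$
\|q^n-q^*\|\le\beta\eta+\varepsilon\qquad\text{for all }n\ge32\,\beta^3\kappa^2\ell\log(e\kappa).
$$

*Proof.* Put $\Delta^k=(k+\beta-1)(q^k-q^*)$ and $\lambda_k=(\beta-1)/(k+\beta-1)\in(0,1]$. Multiplying the update by $k+\beta$ gives
$$
\Delta^{k+1}=(1-\lambda_k)\Delta^k+\beta(g^k-q^*). \tag{6}
$$
Each coordinate of the last term lies in an interval of length $\beta V$. By (5) and $\beta\gamma=\beta-1$, its conditional mean is at most $\lambda_k\|\Delta^k\|+\beta\eta$ in absolute value.

Let $\theta=4\varepsilon/(\beta V)^2$ and $c=\theta(\beta\eta+\varepsilon/2)$. Define
$$
\Phi_k=\sum_{z,\pm}e^{\pm\theta\Delta^k(z)}\;\ge\;e^{\theta\|\Delta^k\|},
$$
a sum of $2D$ terms. Hoeffding's lemma applied to each term, followed by concavity of $v\mapsto v^{1-\lambda_k}$, gives
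$$
\begin{aligned}
\mathbb E[\Phi_{k+1}\mid\mathcal F_k]
&\le e^{c}\,e^{\lambda_k\theta\|\Delta^k\|}\sum_{z,\pm}\big(e^{\pm\theta\Delta^k(z)}\big)^{1-\lambda_k}\\
&\le e^{c}\,\Phi_k^{\lambda_k}\,(2D)^{\lambda_k}\,\Phi_k^{1-\lambda_k}
\;=\;e^{c}(2D)^{\lambda_k}\,\Phi_k .
\end{aligned}\tag{7}
$$
So for any $m\ge1$, the sequence $\Phi_n\big/\prod_{k=m}^{n-1}\big(e^c(2D)^{\lambda_k}\big)$, $n\ge m$, is a supermartingale.

Since $q^m\in I^D$, its initial value is at most $2De^{\theta(m+\beta)V}$. Also $\lambda_k\le\alpha_k\le\beta/(k+1)$, so $\sum_{k=m}^{n-1}\lambda_k\le\beta\log(n/m)$. By Ville's inequality, with probability at least $1-\delta$, for all $n\ge m$,
$$
\|q^n-q^*\|\le\frac{\log\Phi_n}{\theta n}\le\beta\eta+\frac\varepsilon2+\frac{(m+\beta)V}{n}+\frac{\beta\ell}{\theta n}\Big(1+\log\frac nm\Big).
$$

Choose $m=\lceil\beta+\beta\ell/(\theta V)\rceil$. The last two terms then total at most $V(2+\log u)/u$, where $u=n/m$, and this decreases in $u\ge1$. Since $\beta\ell/(\theta V)=\beta^3\kappa\ell/4$ and $\ell\ge\log2$, we have $m\le3.2\,\beta^3\kappa\ell$. The stated range of $n$ therefore has $u\ge u_0:=10\kappa\log(e\kappa)$. Finally, $2+\log u_0\le2+\log(10\kappa^2)\le5\log(e\kappa)$, so the two terms total at most $V/(2\kappa)=\varepsilon/2$. ∎

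### B.2 Properties of NNQL

From now on, $q^*$ is the restriction of $Q^*$ to the net.

**Lemma 1.** *Under either rule, $q^k,g^k\in[0,V]^D$,*
$$
\|Q^k-Q^*\|\le\|q^k-q^*\|+Ch, \tag{8}
$$
*and (5) holds with $\eta=(1+\gamma)Ch+b$. Under the first-visit rule, $b=0$.*

*Proof.* The range claim follows by induction, because $R_{\max}+\gamma V=V$ and all the averages are convex combinations. The difference $Q^k(x,a)-Q^*(x,a)$ is an average of terms $q^k(c_i,a)-Q^*(x,a)$ with $\rho(x,c_i)<h$. So (1) gives (8).

At a visit $t$ to $z$, contraction, (1) and (8) give
$$
|(FQ^k)(Y_t,a_t)-q^*(z)|\le\gamma\|Q^k-Q^*\|+Ch\le\gamma\|q^k-q^*\|+(1+\gamma)Ch .
$$
Recall that $U_t=(FQ^k)(Y_t,a_t)+\xi_t$. Averaging with the weights $w_t(z)$, taking conditional expectations and using (3) yields (5).

Finally, let $\sigma$ be the first visit to $z$ in iteration $k$, which is almost surely finite by Assumption 2. For $A\in\mathcal F_k$, the event $A\cap\{\sigma=t\}$ is determined by $\mathcal H_t$ and $a_t$. Since the noise is bounded, $\mathbb E[\mathbf 1_A\,\xi_\sigma]=\sum_t\mathbb E[\mathbf 1_{A\cap\{\sigma=t\}}\,\xi_t]=0$. Thus $b=0$ for the first-visit rule. ∎

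**Lemma 2.** *With probability at least $1-2^{-k}$, at least $k$ iterations are completed within $10L_hk+1$ steps.*

*Proof.* Split the times $1,\dots,10L_hk$ into $5k$ blocks of length $2L_h$. By Markov's inequality, each block visits every pair with probability at least $1/2$ given the past. Each block that does so contains the end of an iteration. The number $S$ of such blocks satisfies $\mathbb E[2^{-S}]\le(3/4)^{5k}\le4^{-k}$, so $\Pr(S<k)\le2^{-k}$. ∎

### B.3 Applying the Stochastic Approximation Bound

*Proof of Theorem 1.* Let $\kappa=V/\varepsilon$ and $k_0=\lceil128\,\beta^3\kappa^2\log(2e\kappa)\log(4D/\delta)\rceil$. By Lemma 1, Theorem 3 applies with $\varepsilon/2$ and $\delta/2$ in place of $\varepsilon$ and $\delta$. Together with (8), it shows that with probability at least $1-\delta/2$, for all $k\ge k_0$,
$$
\|Q^k-Q^*\|\le\beta\big((1+\gamma)Ch+b\big)+\frac\varepsilon2+Ch=2\beta Ch+\frac\varepsilon2+\beta b=\varepsilon+\beta b .
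$$
The threshold for $T$ in Theorem 1 is at least $10L_hk_0+1$. By Lemma 2, at least $k_0$ iterations are complete by then, except with probability at most $2^{-k_0}\le\delta/2$. The displayed bound holds for all $k\ge k_0$ at once, so it applies to the random iteration that produces $\widehat Q_T$. ∎

## Appendix C. Proof of Corollary 1

If $\varepsilon\ge V$, the conclusion holds for every $T$, because $\widehat Q_T$ and $Q^*$ both take values in $[0,V]$.

Otherwise put $\kappa=V/\varepsilon>1$ and $A=\max\{2,\,D\kappa^2\beta^4/\delta\}$. Then $\log(e\kappa)\le\beta\kappa$, and
$$
\log\frac{4D}\delta\le\log(4A)\le3\log A\le5\log\frac2\delta\,\log A .
$$
So (4) with $C_0=5C_1$ implies the condition on $T$ in Theorem 1. ∎

## Appendix D. Proof of Theorem 2

**Step 1. The MDP.** Let $\mathcal X=J_0\cup J_1$ with the usual distance, where $J_0=[-10^{-3},0]$ and $J_1=[1,1+10^{-3}]$. There is one action and $\gamma=1/2$. The reward equals $i$ on $J_i$. Each next state is uniform on $\mathcal X$, independently of the past.

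Assumption 1 holds with $R_{\max}=M_r=1$ and $M_p=0$. Thus $\beta=V=2$, $C=1$ and $h=1/200$. The set $\{0,1\}$ is a minimal $h$-net, its balls are $J_0$ and $J_1$, and $\Gamma q=q(i)$ on $J_i$. The covering time is geometric with mean $2$, so Assumption 2 holds with $L_h=2$. The transition law does not depend on the state, so the Bellman equation gives
$$
Q^*(1)-Q^*(0)=1 .
$$

**Step 2. One iteration.** Let $s_k=q^k(1)-q^k(0)$. Among the visits to $J_i$ in iteration $k$, let $f_i$ be the fraction followed by a move to the other interval. The every-visit rule gives
$$
g^k(0)=\tfrac12\big(q^k(0)+f_0s_k\big),\qquad g^k(1)=1+\tfrac12\big(q^k(1)-f_1s_k\big).
$$

An iteration consists of $N$ visits to its starting interval and then one visit to the other, where $\Pr(N=j\mid\mathcal F_k)=2^{-j}$ for $j\ge1$. The fraction for the starting interval is $1/N$. The fraction for the other interval is $0$ or $1$ with equal probability. Whichever interval comes first,
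$$
\mathbb E[f_0+f_1\mid\mathcal F_k]=\sum_{j\ge1}\frac{2^{-j}}j+\frac12=\log2+\frac12 .
$$
Consequently,
$$
\mathbb E[g^k(1)-g^k(0)\mid\mathcal F_k]=1-\mu s_k,\qquad \mu=\tfrac12\big(\log2-\tfrac12\big)\in(0.096,\,0.097).
$$

**Step 3. The limit.** Let $s^*=1/(1+\mu)<0.913$. We have
$$
s_{k+1}=(1-\alpha_k)s_k+\alpha_k\big(g^k(1)-g^k(0)\big),\qquad |(1-\mu s_k)-s^*|=\mu|s_k-s^*|\le\gamma|s_k-s^*| .
$$
Theorem 3 therefore applies to this scalar recursion with $I=[-2,2]$ and $\eta=0$. Its accuracy and failure probability can be taken arbitrarily small, so $s_k\to s^*$ almost surely. Hence
$$
\liminf_{k\to\infty}\|Q^k-Q^*\|\ge\lim_{k\to\infty}\frac{|s_k-1|}2=\frac{1-s^*}2>0.043>\frac1{25}.
$$
Every iteration ends almost surely, so the same bound holds for $\widehat Q_T$ as $T\to\infty$. ∎
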